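# Near-Optimal Bicriteria Approximation of k-Colorable Subgraphs and Rent-or-Buy Coloring in Perfect Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a vertex-weighted perfect graph and an integer $k$, we seek a $\lceil tk\rceil$-colorable induced subgraph that omits at most $s$ times the weight omitted by the best $k$-colorable one. Fukunaga, Halldórsson and Nagamochi obtained $s=1+\frac1{t-1}$. For every fixed rational $t>1$, we obtain $s<1+\frac1{2(t-1)}$ in deterministic polynomial time, and we show that our value of $s$ is within an additive $1/3$ of the best possible unless P = NP. For $t\ge 2.56$ we obtain $s=1$, so that no weight is lost at all. This is NP-hard for every $t<2$. For Rent-or-Buy coloring of perfect graphs, we improve the approximation ratio from 2 to 1.56 and prove that the ratio 1.465 is NP-hard to achieve.

## 1 Introduction

Suppose a laboratory owns $k$ instruments and receives a list of experiments, some pairs of which cannot share an instrument. Any experiment that is not accommodated is sent elsewhere for a fee. Choosing the cheapest set to send away is computationally hard. How many more instruments does an efficient planner need in order to pay no more in fees than a perfect planner? And what can be done with only ten percent more?

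In graph terms, the experiments are vertices, the conflicts are edges, and the fees are weights. We arrive at the following problem.

**Maximum $k$-Colorable Subgraph ($k$-MCS):**
*Given:* A graph $G=(V,E)$, rational weights $w_v\ge0$, and an integer $k\ge1$.
*Find:* A set $S\subseteq V$ inducing a $k$-colorable subgraph.
*Minimize:* The omitted weight $w(V\setminus S)$.

Let $L_k$ be the optimal value. For $t,s\ge1$, a set $S$ is a *$(t,s)$-approximation* if it induces a $\lceil tk\rceil$-colorable subgraph and $w(V\setminus S)\le sL_k$. Fukunaga, Halldórsson and Nagamochi [7] introduced this notion and gave a $(t,\frac t{t-1})$-approximation on perfect graphs. They state it for integer $t$, but their proof applies to every $t>1$. They also point out the difficulty of obtaining a *dual* approximation, meaning one with $s=1$.

Their main application is *Rent-or-Buy coloring* (RBC), where the planner also chooses the number of instruments. The weights lie in $(0,1]$, and we seek a proper coloring that minimizes the sum of $\min(w(I),1)$ over the color classes $I$. They obtain a ratio of 2 for RBC on perfect graphs, and from it a ratio of 3.164 for Probabilistic coloring.

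**Our Results and Techniques.** All our results concern perfect graphs, and all our algorithms are deterministic. For $s>1$, define
$$t_1(s)=s\ln\frac s{s-1},\qquad t_0(s)=2-(s-1)\ln\frac s{s-1},$$
and let $t_0(1)=2$.

In Section 2 we give a $(t,s)$-approximation for every fixed rational $t\ge t_1(s)$. This cuts the excess $s-1$ of [7] by more than half, for every $t$. A second algorithm gives a $(2,1.21)$-approximation and a $(2.56,1)$-approximation. To our knowledge, the latter is the first constant-factor dual approximation on perfect graphs.

We then prove that $(t,s)$-approximation is NP-hard whenever $t<t_0(s)$. Assuming P ≠ NP, this determines the best achievable $s$ to within $1/3$, and shows that it is asymptotic to $\frac1{2(t-1)}$ as $t\to1$. Some values of $s$ are listed below.

| $t$ | 1.1 | 1.5 | 2 | 3 |
|---|---|---|---|---|
| Achieved by the method of [7] | 11 | 3 | 2 | 1.5 |
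| Achieved here | 5.68 | 1.72 | 1.21 | 1 |
| Shown NP-hard here | 5.34 | 1.39 | – | – |

In Section 3 we approximate RBC within 1.56 and show that 1.465 is NP-hard. Section 4 derives a ratio of 2.47 for Probabilistic coloring. We do not determine the exact threshold for RBC, nor whether a $(2,1)$-approximation can be computed in polynomial time.

The algorithms round a linear program with clique constraints. They keep the vertices of large fractional value, add some independent sets, and then *recolor the union*. By perfection, each added independent set then costs only a fraction of a color. The hardness proof combines many copies of a co-interval graph, using a hypergraph with a hidden balanced coloring.

**Related work.** When no extra colors are allowed, $k$-MCS on perfect graphs is the problem of hitting all $(k+1)$-cliques. Fiorini, Krithika, Narayanaswamy and Raman [6] give a $(1,\frac{k+2}2)$-approximation, and we do not improve on that case. A similar factor of one half appears for vertex cover in $k$-partite hypergraphs; see [12]. If the retained weight is measured instead, the greedy method has ratio $1-1/e$. For that objective, DeHaan and Friggstad [5] give a PTAS on chordal graphs and prove APX-hardness on perfect graphs. General concave cost colorings are treated in [8], with larger ratios.

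Several of our ingredients are standard. Threshold rounding for prize-collecting problems is due to Bienstock et al. [2], and the random choice of threshold to Goemans [9]. That method alone would give $e/(e-1)\approx1.582$ for RBC, and recoloring takes us below this value. Combining two solutions to meet a budget is familiar from Jain and Vazirani [13]. Gluing along cliques has been used to build difficult perfect graphs in [1, 3]. Our reduction starts from a theorem of Guruswami and Lee [11].

**Notation.** Let $n=|V|$; we may assume $k\le n$. For $S\subseteq V$, let $\chi(S)$ be the chromatic number of $G[S]$. For a vector $x$ indexed by vertices, let $x(S)=\sum_{v\in S}x_v$.

We use two classical facts about perfect graphs. First, an optimal coloring and a maximum weight clique can be found in polynomial time [10]. Second, a nonnegative vector whose sum on every clique is at most 1 is a convex combination of incidence vectors of independent sets [4]. For a rational vector, such a combination with at most $n+1$ terms can be found in polynomial time [10].

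## 2 Maximum k-Colorable Subgraph Problem

### 2.1 Rounding the Clique Relaxation

Let $G$ be perfect, and let $x$ be an optimal solution of
$$\min\Big\{\sum_v w_v(1-x_v)\ :\ x\in[0,1]^V,\quad x(C)\le k\text{ for every clique }C\Big\}.$$
We can compute $x$ in polynomial time, since separation is a maximum weight clique problem. Every $k$-colorable set is feasible, so
$$\sum_v w_v(1-x_v)\le L_k. \tag{1}$$
Write $V_\theta=\{v:x_v\ge\theta\}$, and let $X$ be the set consisting of 1 and the positive values $x_v$. Rounding a threshold $\theta\in(0,1]$ up to the nearest element of $X$ does not change $V_\theta$.

The following lemma is the source of our savings.

**Lemma 1.** *Let $0<\theta\le1$. For $i=1,\dots,j$, let $0\le\tau_i\le\theta$ and let $I_i\subseteq V_{\tau_i}$ be independent. Then $S=V_\theta\cup I_1\cup\dots\cup I_j$ satisfies*
$$\chi(S)\le\frac1\theta\Big(k+\sum_{i=1}^j(\theta-\tau_i)\Big).$$

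*Proof.* Let $C\subseteq S$ be a clique. Each $v\in C\setminus V_\theta$ lies in some $I_i$, and then $\theta\le x_v+(\theta-\tau_i)$. No $I_i$ contains two vertices of $C$. Summing over $C$ gives
$$\theta|C|\le x(C)+\sum_i(\theta-\tau_i).$$
The claim follows since $x(C)\le k$ and $G$ is perfect. ∎

We next choose the sets $I_i$ by sampling. Informally, $F(\tau)$ below is the number of samples offered to a vertex of value $\tau$.

**Lemma 2.** *Let $\theta\in(0,1]$ be rational. Let $F$ be a nonnegative nondecreasing function on $[0,\theta]$ with $F(\theta)=O(n)$, whose values at rational points are rational and computable in polynomial time. Put*
$$K=\frac1\theta\Big(k+\int_0^\theta F(\tau)\,d\tau\Big),\qquad W=\sum_{v:\,x_v<\theta}w_v\,e^{-x_vF(x_v)/k}.$$
*In polynomial time we can find a set $S$ with $\chi(S)+w(V\setminus S)\le K+W$. If $F$ is integer-valued, then moreover $\chi(S)\le K$ and $w(V\setminus S)\le W$.*

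*Proof.* Decomposing $x/k$ gives a distribution $\mathcal D$ on at most $n+1$ independent sets, under which each $v$ appears with probability $x_v/k$.

Let $0=\tau_0<\dots<\tau_m=\theta$ consist of $0$, $\theta$, and all values $x_v$ between them. Put $\Delta_0=F(0)$ and $\Delta_i=F(\tau_i)-F(\tau_{i-1})$ for $0<i<m$. For each $i<m$, create $\lceil\Delta_i\rceil$ *trials of level* $\tau_i$. Each such trial is active with probability $\Delta_i/\lceil\Delta_i\rceil$. An active trial of level $\tau$ draws $I$ from $\mathcal D$ and contributes $I\cap V_\tau$. All random choices are independent. Let $S$ be the union of $V_\theta$ and the contributions.

Let $R$ be the upper bound on $\chi(S)$ given by Lemma 1, with one term for each active trial. Summation by parts and the monotonicity of $F$ give
$$\theta\,\mathbf E[R]=k+\sum_{i<m}\Delta_i(\theta-\tau_i)=k+\sum_{i<m}F(\tau_i)(\tau_{i+1}-\tau_i)\le\theta K .$$

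Suppose $x_v<\theta$. The activation probabilities $\rho$ of the trials of level at most $x_v$ sum to $F(x_v)$. Hence $v$ is omitted with probability
$$\prod(1-\rho x_v/k)\le e^{-x_vF(x_v)/k},$$
and so $\mathbf E[w(V\setminus S)]\le W$.

There are $O(n)$ trials, each with at most $n+2$ outcomes. After some outcomes are fixed, the conditional expectation of $R+w(V\setminus S)$ can be computed exactly from the same sums and products. We can therefore fix the outcomes one at a time without increasing it. This proves the first claim.

If $F$ is integer-valued, all trials are active. Then $R$ is a constant at most $K$, and the procedure ensures $w(V\setminus S)\le W$. ∎

### 2.2 Approximation of Maximum k-Subgraphs

For $s\ge1$ and $1-1/s<\theta<1$, define
$$t_2(s,\theta)=\frac1\theta\Big(1+\int_{1-1/s}^{\theta}\frac1\tau\ln\frac1{s(1-\tau)}\,d\tau\Big).$$

**Theorem 1.** *Fix a rational $t>1$ and a real $s\ge1$. Suppose that either*

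*(i) $s>1$ and $t\ge t_1(s)$, or*

*(ii) $t>t_2(s,\theta)$ for some $\theta\in(1-1/s,1)$.*

*Then a $(t,s)$-approximation to $k$-MCS on perfect graphs can be computed in polynomial time, with $k$ part of the input.*

*Proof.* In both cases we show $\chi(S)<tk+1$, which implies $\chi(S)\le\lceil tk\rceil$.

(i) Let $\ell(\theta)=w(V\setminus V_\theta)$. The algorithm is as follows.

1. Among probability vectors $(p_\theta)_{\theta\in X}$ with $\sum_\theta p_\theta/\theta\le t$, find a basic solution minimizing $\sum_\theta p_\theta\ell(\theta)$.
2. This solution has at most two nonzero entries. Write it as mass $p$ on $\alpha$ and mass $1-p$ on $\beta$, where $\alpha\le\beta$.
3. Partition $V_\alpha\setminus V_\beta$ into $m=\lfloor k/\alpha\rfloor$ independent sets, some possibly empty.
4. Return the union $S$ of $V_\beta$ and the $j=\lceil pm\rceil$ heaviest of these sets.

Step 3 is possible because every clique in $V_\alpha$ has at most $k/\alpha$ vertices.

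To analyze Step 1, choose $\theta$ uniformly from $(1-1/s,1]$. Then $\mathbf E[1/\theta]=t_1(s)\le t$ and $\Pr[\theta>x_v]\le s(1-x_v)$. By (1), $\mathbf E[\ell(\theta)]\le sL_k$. Rounding $\theta$ up into $X$ shows that the program in Step 1 is feasible and has value at most $sL_k$.

Step 4 keeps at least a $p$-fraction of the weight of $V_\alpha\setminus V_\beta$. Therefore
$$w(V\setminus S)\le p\,\ell(\alpha)+(1-p)\,\ell(\beta)\le sL_k.$$
Since $j\le pk/\alpha+1$, Lemma 1 gives
$$\chi(S)\le\frac k\beta+j\Big(1-\frac\alpha\beta\Big)\le k\Big(\frac p\alpha+\frac{1-p}\beta\Big)+1-\frac\alpha\beta<tk+1 .$$

(ii) By continuity we may take $\theta$ to be rational. Let
$$f(\tau)=\max\Big(0,\ \frac{-\ln(1-\tau)}\tau-\frac{\ln s}\tau\Big)$$
on $(0,\theta]$, extended continuously to $0$. Both $-\ln(1-\tau)/\tau$ and $-(\ln s)/\tau$ are nondecreasing, and hence so is $f$. Also $e^{-\tau f(\tau)}\le s(1-\tau)$, and $(1+\int_0^\theta f)/\theta=t_2(s,\theta)<t$.

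Fix a nondecreasing step function $\tilde f\ge f$, with rational breakpoints and values, such that $(1+\int_0^\theta\tilde f)/\theta<t$. This choice does not depend on the input. Apply Lemma 2 with $F=\lceil k\tilde f\rceil$. Then $K<tk+1$, and $W\le s\sum_v w_v(1-x_v)\le sL_k$. ∎

The expansion
$$t_1(s)=1+\sum_{j\ge1}\frac1{(j+1)s^j}$$
shows that $t_1$ decreases from $\infty$ to 1 on $(1,\infty)$. Let $\sigma$ be its inverse.

**Corollary 1.** *On perfect graphs, $k$-MCS has polynomial-time $(2.56,1)$- and $(2,1.21)$-approximations. For each fixed rational $t>1$, it also has a polynomial-time $(t,\sigma(t))$-approximation, where*
$$\frac1{2(t-1)}<\sigma(t)<1+\frac1{2(t-1)}.$$

*Proof.* The expansion gives $\frac1{2s}<t_1(s)-1<\frac1{2(s-1)}$, which yields the bounds on $\sigma$.

For the numerical claims, let $\mathrm{Li}_2(\theta)=\sum_{j\ge1}\theta^j/j^2=\int_0^\theta-\ln(1-\tau)\,d\tau/\tau$. Since $\mathrm{Li}_2(0.9)<1.2998$,
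$$t_2(1,0.9)=\frac{1+\mathrm{Li}_2(0.9)}{0.9}<2.56 .$$
For $s=1.21$, put $\xi=1-1/s=21/121$. Then
$$\begin{aligned}0.85\,t_2(1.21,0.85)&=1+\mathrm{Li}_2(0.85)-\mathrm{Li}_2(\xi)-\ln(1.21)\ln(0.85/\xi)\\&<1+1.1806-0.1817-0.3028<1.7 .\end{aligned}$$
Thus $t_2(1.21,0.85)<2$, and Theorem 1(ii) applies in both cases. ∎

### 2.3 Hardness

We use the following result, stated in a form that permits vertex weights.

**Theorem 2 (Guruswami and Lee [11]).** *Fix integers $Q,q\ge2$ and $\delta>0$. Given a $Qq$-uniform hypergraph with positive rational vertex weights $\mu$ summing to 1, it is NP-hard to distinguish between the following cases.*

*Yes: There is a $q$-coloring of the vertices in which every color occurs at least $Q-1$ times in every hyperedge.*

*No: Every vertex set of $\mu$-weight at least $\delta$ contains a hyperedge.*

We first describe a gadget $\Gamma$. Fix $0<\xi<1$, let $\Lambda=\ln(1/\xi)$, and let $q$ be a large integer. The vertices of $\Gamma$ are the intervals $J$ of consecutive integers in $\{0,\dots,q^2-1\}$ with $\xi q\le|J|\le q-1$. Two intervals are adjacent when they are disjoint. As the complement of an interval graph, $\Gamma$ is perfect. Put
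$$y_J=\frac{|J|}q,\qquad u_J=\frac1{q|J|}.$$
For a clique $C$ of $\Gamma$, let $g(C)=|C|-y(C)$. Since the intervals in $C$ are disjoint, $y(C)\le q$ and $0\le g(C)\le q^2$.

There are $q^2-d+1$ intervals of each permitted length $d$. Hence, as $q\to\infty$,
$$U:=\sum_Ju_J=(\Lambda+o(1))q,\qquad \sum_Ju_J(1-y_J)=(\Lambda-1+\xi+o(1))q. \tag{2}$$

For $c\in\mathbb Z_q$, let $T_c$ be the set of intervals that contain a point congruent to $c$ modulo $q$. There are $q$ such points, so a clique has at most $q$ members in $T_c$. Each $J$ belongs to exactly $qy_J$ of the $q$ sets $T_c$.

**Lemma 3.** *Every vertex set $A$ of $\Gamma$ contains a clique $C$, possibly empty, with $g(C)\ge u(A)$.*

*Proof.* Write $[a,b)=\{a,\dots,b-1\}$. For $0\le b\le q^2$, let $D(b)$ be the maximum of $\sum_J(q-|J|)$ over families of disjoint members of $A$ contained in $[0,b)$. The function $D$ is nondecreasing and integer-valued. Also $D(0)=0$, and $D(q^2)$ is the maximum of $q\,g(C)$ over cliques $C\subseteq A$.

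Define the *rank* of $J=[a,b)\in A$ to be $j=D(a)+q-|J|$. Then $D(a)<j\le D(b)$, so all ranks lie in $\{1,\dots,D(q^2)\}$.

Fix a rank $j$ that occurs, and let $p$ satisfy $D(p)<j\le D(p+1)$. Every interval $[a,b)$ of rank $j$ contains $p$. Its length is $D(a)+q-j$, which is determined by $a$ and is nondecreasing in $a$. Thus the intervals of rank $j$ have distinct left endpoints, and the leftmost one, $J^*$, is a shortest one.

All these left endpoints lie between that of $J^*$ and $p$, hence inside $J^*$. So there are at most $|J^*|$ intervals of rank $j$, each of length at least $|J^*|$. Their total $u$-weight is at most $1/q$. Summing over the ranks gives $u(A)\le D(q^2)/q$. ∎

Both of our hardness results follow from the next theorem.

**Theorem 3.** *Fix $0<\xi<1$ and $\varepsilon>0$, and let $\Lambda=\ln(1/\xi)$. There is an integer $k\ge1/\varepsilon$ such that, given a perfect graph with weights in $(0,1]$, it is NP-hard to distinguish between the following cases.*

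*Yes: $L_k\le(\Lambda-1+\xi+\varepsilon)k$.*

*No: Every $S\subseteq V$ has $\chi(S)+w(V\setminus S)\ge(1+\Lambda-\varepsilon)k$.*

*Proof.* Take $q\ge1/\varepsilon$ sufficiently large in terms of $\xi$ and $\varepsilon$. Let $M$ be the number of cliques of $\Gamma$, including the empty one. Define the constants
$$r=Mq^4,\qquad k=r(q+1),\qquad \delta=\frac1{rq^2M^r}.$$
Let $H$ be an instance of Theorem 2 with these $q$ and $\delta$, and with $Q=q$. We call its vertices *nodes*. Each hyperedge is a list of $q^2$ nodes.

*Construction.* The *core* of $G$ consists of $r$ blocks. Block $i$ is a disjoint union of copies $\Gamma_{i,z}$ of $\Gamma$, one for each node $z$. Vertices in different blocks are always adjacent. The copy of $J$ in $\Gamma_{i,z}$ has weight $\mu(z)u_J$ and inherits the value $y_J$. The core has total weight $rU$.

A *bundle* is specified by a clique $C$ of $\Gamma$, a hyperedge $(z_1,\dots,z_{q^2})$, and distinct blocks $i_1,\dots,i_{q^2}$. It is the union of the copies of $C$ in $\Gamma_{i_1,z_1},\dots,\Gamma_{i_{q^2},z_{q^2}}$. A *special clique* is a union of bundles on pairwise disjoint sets of blocks. Every special clique $B$ is a clique of the core, and $y(B)\le rq$.

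For each special clique $B$, add $\lfloor rq-y(B)\rfloor$ new vertices of weight 1, called the *guards* of $B$. They are adjacent to each other and to $B$, and to nothing else.

Since $q$, $M$ and $r$ are constants, the construction takes polynomial time. Disjoint unions and complete joins preserve perfection, and so does adding a vertex whose neighborhood is a clique. Hence $G$ is perfect.

*The Yes case.* Let $\varphi$ be the promised coloring of $H$, with colors in $\mathbb Z_q$. Let $S$ consist of all guards and the copy of $T_{\varphi(z)}$ in every $\Gamma_{i,z}$. A clique of $S$ within the core has at most $rq\le k$ vertices.

Consider a bundle $B'$ built from $C$. Its hyperedge consists of $q-1$ nodes of each color and $q$ further nodes. Therefore
$$|B'\cap S|\le(q-1)\sum_{c}|C\cap T_c|+q\cdot q=(q-1)q\,y(C)+q^2\le y(B')+q^2 .$$
A special clique $B$ consists of at most $r/q^2$ bundles, so $|B\cap S|\le y(B)+r$. A clique of $S$ containing a guard of $B$ thus has at most $rq+r=k$ vertices. It follows that $\chi(S)\le k$.

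The same holds for each of the $q$ cyclic shifts of $\varphi$. Averaged over the shifts, the omitted weight is $r\sum_Ju_J(1-y_J)$. By (2), this is at most $(\Lambda-1+\xi+\varepsilon)k$.

*The No case.* Let $S\subseteq V$. Adding a guard to $S$ cannot increase $\chi(S)+w(V\setminus S)$, so assume that $S$ contains all guards. Let $S_0$ be the part of $S$ in the core.

Apply Lemma 3 to the part of $S$ in each $\Gamma_{i,z}$, obtaining a clique $C_{i,z}$ of $\Gamma$. Call $(C_{1,z},\dots,C_{r,z})$ the *type* of $z$, and put $\gamma(z)=\sum_i g(C_{i,z})$. Then $\gamma(z)$ depends only on the type, $0\le\gamma(z)\le rq^2$, and
$$\sum_z\mu(z)\gamma(z)\ge w(S_0).$$
There are at most $M^r$ types. Those whose nodes have total $\mu$-weight below $\delta$ contribute at most $M^r\delta rq^2=1$ to this sum. They do not account for all nodes, since $M^r\delta<1$. Hence some type $(C_1,\dots,C_r)$ has $\mu$-weight at least $\delta$ and satisfies
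$$\sum_i g(C_i)\ge w(S_0)-1.$$
The nodes of this type contain a hyperedge $h$.

Group the blocks $i$ according to the clique $C_i$. Split each group into sets of $q^2$ blocks, discarding fewer than $q^2$ blocks per group. The discarded blocks contribute at most $M\cdot q^2\cdot q^2=r$ to $\sum_ig(C_i)$.

Each remaining set of blocks, together with its common clique and the hyperedge $h$, specifies a bundle contained in $S$. The union of these bundles is a special clique $B\subseteq S$ with
$$|B|-y(B)\ge w(S_0)-1-r .$$
Since $B$ and its guards form a clique in $S$,
$$\chi(S)\ge|B|+rq-y(B)-1\ge rq+w(S_0)-r-2 .$$
Finally, $w(V\setminus S)=rU-w(S_0)$. Thus $\chi(S)+w(V\setminus S)\ge r(q+U-3)$, which is at least $(1+\Lambda-\varepsilon)k$ by (2). ∎

**Theorem 4.** *Fix $s\ge1$ and $1\le t<t_0(s)$. It is NP-hard to compute a $(t,s)$-approximation to $k$-MCS on perfect graphs, even for a constant $k$ depending on $s$ and $t$. In particular, $(t,1)$-approximation is NP-hard for every $t<2$.*

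*Proof.* If $s>1$, take $\xi=1-1/s$. If $s=1$, take $0<\xi<2-t$. In either case,
$$t+s(\Lambda-1+\xi)<1+\Lambda .$$
On a Yes instance of Theorem 3, a $(t,s)$-approximation $S$ satisfies
$$\chi(S)+w(V\setminus S)\le\big(t+\varepsilon+s(\Lambda-1+\xi+\varepsilon)\big)k .$$
For small $\varepsilon$, this is less than $(1+\Lambda-\varepsilon)k$. The left side can be computed in polynomial time, so it distinguishes the two cases. ∎

The two curves are close to each other everywhere.

**Corollary 2.** *For fixed $t>1$ and $1\le s\le\sigma(t)-1/3$, it is NP-hard to compute a $(t,s)$-approximation to $k$-MCS on perfect graphs.*

*Proof.* Let $d(s)=t_0(s)-t_1(s+1/3)$. For $s>1$, we have $t_0''(s)=\frac1{s^2(s-1)}$ and $t_1''(s)=\frac1{s(s-1)^2}$. Hence
$$d''(s)=\frac1{s^3-s^2}-\frac1{s^3-s^2+4/27}>0 .$$
The function $d$ is continuous and strictly convex on $[1,\infty)$, and it tends to 0 at infinity. It is therefore positive. So $t=t_1(\sigma(t))\le t_1(s+1/3)<t_0(s)$, and Theorem 4 applies. ∎

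## 3 Rent-or-Buy Coloring

We use the connection with $k$-MCS observed in [7], in the form
$$\mathrm{OPT}_{\rm RBC}=\min_{S\subseteq V}\big(\chi(S)+w(V\setminus S)\big)=\min_{0\le k\le n}(k+L_k), \tag{3}$$
where $L_0=w(V)$. Indeed, coloring $S$ optimally and giving every other vertex its own color costs at most $\chi(S)+w(V\setminus S)$. Conversely, given a coloring, take $S$ to be the union of its classes of weight at least 1.

### 3.1 Approximation on Perfect Graphs

Colors and omitted weight now appear in a single objective. This lets us combine sampling with a random threshold, and it avoids rounding up the number of colors.

**Theorem 5.** *RBC on perfect graphs can be approximated within a factor of 1.56 in polynomial time.*

*Proof.* For each $1\le k\le n$, we find a set $S$ with $\chi(S)+w(V\setminus S)\le1.56(k+L_k)$. By (3), it suffices to return the best of these sets and the empty set.

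Fix $k$, and let $x$ and $X$ be as in Section 2.1. Define the continuous nondecreasing function
$$f(\tau)=\begin{cases}0&\text{if }0\le\tau\le1/\sqrt8,\\[2pt] 2\tau-\dfrac1{4\tau}&\text{if }1/\sqrt8\le\tau\le1/2,\\[6pt] 1/2&\text{if }1/2\le\tau\le1.\end{cases}$$
Apply Lemma 2 with $F=kf$ for every $\theta\in X\cap[1/2,1]$, and keep the best result.

For real $\theta\in[1/2,1]$, let $K(\theta)$ and $W(\theta)$ denote the expressions in that lemma. Since $\int_0^{1/2}f=(1-\ln2)/8$, we have
$$K(\theta)=k\Big(\frac12+\frac c\theta\Big),\qquad c=\frac{7-\ln2}8<0.7884 .$$
Rounding $\theta$ up into $X$ does not increase $K(\theta)$ and does not change $W(\theta)$. So our result has cost at most $\mathbf E[K(\theta)+W(\theta)]$, for any distribution of $\theta$ on $[1/2,1]$. We choose the density $(1+\tau)e^{\tau/2-1/4}$, for which
$$\Pr[\theta>\tau]=2(1-\tau)e^{\tau/2-1/4}\qquad(1/2\le\tau\le1).$$

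*The colors.* Termwise integration gives
$$\mathbf E\Big[\frac1\theta\Big]=2(e^{1/4}-1)+e^{-1/4}\Big(\ln2+\sum_{j\ge1}\frac{2^{-j}-4^{-j}}{j\cdot j!}\Big)<0.56806+0.77881\cdot0.99677<1.3444 .$$
Hence $\mathbf E[K(\theta)]<(0.5+0.7884\cdot1.3444)k<1.56k$.

*The omitted weight.* The coefficient of $w_v$ in $\mathbf E[W(\theta)]$ is $\Pr[\theta>x_v]\,e^{-x_vf(x_v)}$. If $x_v\ge1/2$, this equals $2e^{-1/4}(1-x_v)$.

If $x_v<1/2$, put $\eta=1-2x_v>0$. We have $x_vf(x_v)\ge2x_v^2-1/4$ and $\eta-\eta^2/2\le\ln(1+\eta)$. So the coefficient is at most
$$e^{1/4-2x_v^2}=e^{-1/4}e^{\eta-\eta^2/2}\le e^{-1/4}(1+\eta)=2e^{-1/4}(1-x_v).$$
Since $2e^{-1/4}<1.56$, inequality (1) gives $\mathbf E[W(\theta)]\le1.56L_k$. ∎

### 3.2 Hardness on Perfect Graphs

**Theorem 6.** *It is NP-hard to approximate RBC on perfect graphs within a factor of 1.465.*

*Proof.* Apply Theorem 3 with $\xi=1/3$. By (3), the optimum is at most $(\ln3+1/3+\varepsilon)k$ in the Yes case, and at least $(1+\ln3-\varepsilon)k$ in the No case. As $\varepsilon\to0$, the ratio of these bounds tends to
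$$\frac{1+\ln3}{1/3+\ln3}>1.4655 .\qquad∎$$

## 4 Probabilistic Coloring Problem

In Probabilistic coloring, each vertex has a probability $p_v\in(0,1]$, and a color class $I$ costs $1-\prod_{v\in I}(1-p_v)$. The goal is to minimize the total cost of the classes. The comparison with RBC in [7, Theorem 9] transfers our improvement to this problem.

**Corollary 3.** *Probabilistic coloring on perfect graphs can be approximated within a factor of 2.47 in polynomial time.*

*Proof.* For every class $I$,
$$(1-1/e)\min(p(I),1)\le1-e^{-p(I)}\le1-\prod_{v\in I}(1-p_v)\le\min(p(I),1).$$
The coloring of Theorem 5 for the weights $p_v$ therefore has ratio at most $1.56\,e/(e-1)<2.47$. ∎
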